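\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Whitened Gradient Temporal Difference Learning:\\ Off-Policy Evaluation at an Accelerated Rate with Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we introduce whitened gradient temporal difference learning, a one-pass method for off-policy evaluation whose memory and cost per sample are linear in the number of features. Liu et al.\ (2018) bounded the squared residual of gradient TD (GTD) algorithms by a quantity of order $R^2/\sqrt n$, where $n$ is the sample size and $R$ bounds the norm of the solution $\theta^*$. Later work improved the rate to $1/n$. We prove a high-probability bound of order $\kappa\sigma_*^2/n+\kappa\ell\|\theta^*\|^2/n^2$. Here $\sigma_*^2$ is the mean-square TD error at the solution, $\ell$ bounds the squared norm of the importance-weighted features, and $\kappa$ is a statistical condition number, of the order of the dimension when the kurtosis is bounded. Thus the norm of the solution enters only at order $1/n^2$. The bound is uniform in the TD matrix, which may be singular or unstable. It requires no projection, allows heavy-tailed rewards, and contains no factor of $\log n$. We show that the first term is minimax optimal, and that the second is optimal among estimators whose norm is comparable to that of the solution.
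\end{abstract}

\section{Introduction}

Temporal difference (TD) learning with linear function approximation can diverge when the data come from a policy other than the one being evaluated (Baird, 1995). The gradient TD algorithms of Sutton et al.\ (2008, 2009) converge in this off-policy setting. Their cost per sample is linear in the number $d$ of features, whereas that of least-squares TD (LSTD) is quadratic.

Liu et al.\ (2018) interpreted GTD and GTD2 as stochastic saddle-point methods for a linear system $A\theta=b$. Their main result (Theorem~1 together with Proposition~3) bounds the squared residual after $n$ samples by a quantity of order $R^2\log(1/\delta)/\sqrt n$, with probability $1-\delta$. Here $R$ is the radius of a known set that contains the solution. The bound does not involve the smallest singular value of $A$. This is important off-policy, where that value can be arbitrarily small.

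The rate has since been improved to $1/n$, and Raj et al.\ (2022) achieved this without a strong-convexity parameter. To our knowledge, however, all such bounds for linear-cost off-policy algorithms have a leading term that grows with the norm of the solution or with the ill-conditioning of $A$. Both quantities can be made arbitrarily large by rescaling a single feature, which changes neither the function space nor the value function being estimated. For least-squares regression, momentum is known to move the norm of the solution into a term of order $1/n^2$ (Varre \& Flammarion, 2022). That argument needs a symmetric positive semi-definite matrix, and the off-policy matrix $A$ is neither.

We show that the same acceleration is possible for an arbitrary $A$. Our contributions are the following.
\begin{itemize}
\item An algorithm, whitened GTD (WGTD), that runs the primal-dual iteration in coordinates in which both variables have been whitened. It never forms a matrix, because each whitened step is an ordinary regression that can be run on the data stream.
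\item A high-probability oracle inequality (Theorem~\ref{thm:main}). If $A\theta^*=b$ and $\iota=\log(7/\delta)$, it bounds the normalized squared residual by
\[
O\!\left(\frac{\kappa\,\sigma_*^2\,\iota}{n}+\frac{\kappa\,\ell\,\|\theta^*\|^2\,\iota^2}{n^2}\right).
\]
The feasibility-set, non-singularity and light-tail assumptions of Liu et al.\ (2018) are not needed.
\item Lower bounds for both terms (Proposition~\ref{pro:lower}).
\end{itemize}

\section{Preliminaries}

Consider a Markov decision process with discount factor $\gamma\in[0,1)$, a target policy $\pi$ with value function $V$, and a behavior policy $\pi_b$ that is positive wherever $\pi$ is. We observe $n$ independent transitions $(s,a,r,s')$ with $s\sim\xi$, $a\sim\pi_b(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The importance weight $\rho=\pi(a|s)/\pi_b(a|s)$ is at most $\rho_{\max}$.

Let $\phi=\phi(s)\in\mathbb R^d$ be the feature vector and $\Delta\phi=\phi(s)-\gamma\phi(s')$. We write $\Phi\theta$ for the function $s\mapsto\phi(s)^\top\theta$, and $\Pi$ for the projection onto these functions in the norm $\|\cdot\|_\xi$ of $L^2(\xi)$. Unmarked norms are Euclidean, and $\|w\|_H^2=w^\top Hw$. The letter $c$ denotes a universal constant that may change between occurrences.

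We represent a transition by the triple
\begin{equation}\label{eq:triple}
(z,x,\tilde r)=\sqrt\rho\,(\phi,\Delta\phi,r),
\end{equation}
and define
\begin{equation}\label{eq:abc}
A=\E[zx^\top],\quad b=\E[z\tilde r],\quad C=\E[zz^\top],\quad S=\E[xx^\top],\quad
\sigma^2(\theta)=\E(\tilde r-x^\top\theta)^2 .
\end{equation}
Since $\E[\rho\mid s]=1$, the quantities $A$, $b$ and $C$ are the usual ones, and $\sigma^2(\theta)$ is the mean-square TD error under the target policy. We denote the largest and smallest eigenvalues of $C$ by $\tau_C$ and $\nu$. When $A\theta=b$ is solvable, $\theta^*$ is any solution and $\sigma_*^2=\sigma^2(\theta^*)$.

\subsection{Gradient-based TD Algorithms}

GTD targets the norm of the expected update, $\mathrm{NEU}(\theta)=\|b-A\theta\|^2$. GTD2 targets the mean-square projected Bellman error, $\mathrm{MSPBE}(\theta)=\|b-A\theta\|_{C^{-1}}^2$. To treat both, fix a ridge parameter $\lambda>0$ and put
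\[
M=C+\lambda I,\qquad N=S+\lambda I,\qquad
J(\theta)=\|b-A\theta\|_{M^{-1}}^2,\qquad D(\theta)=\sigma^2(\theta)+\lambda\|\theta\|^2 .
\]
Then
\begin{equation}\label{eq:compare}
\mathrm{NEU}(\theta)\le(\tau_C+\lambda)J(\theta),\qquad
\mathrm{MSPBE}(\theta)\le(1+\lambda/\nu)J(\theta),
\end{equation}
where the second inequality assumes $\nu>0$. The weighted squared residual in Theorem~1 of Liu et al.\ (2018) is at most the NEU.

\subsection{Related Work}

Wang et al.\ (2017) extended the saddle-point analysis to Markov data. Dalal et al.\ (2020) and Kaledin et al.\ (2020) obtained faster rates by two-time-scale arguments, with constants that depend on the spectrum of $A$. G.~Li et al.\ (2024) proved a high-probability $\tilde O(1/n)$ bound on the squared error of off-policy TDC, with a polynomial dependence on two inverse eigenvalues. Raj et al.\ (2022) obtained $O(1/n)$ rates that do not depend on the strong-convexity parameter, and also treated Markov and unbounded noise. Theirs is the closest result for GTD, and we do not claim the rate $1/n$ as new. Na and Lee (2026) study a regularized GTD algorithm for singular $A$.

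On-policy, T.~Li et al.\ (2023) obtained instance-optimal leading terms by variance reduction. Kobeissi and Berthier (2026) proved an eigenvalue-free bound for averaged TD(0). The initial distance enters their bound at order $1/n$, and they show that this is sharp for TD(0). Among methods that store matrices or data, Dikkala et al.\ (2020) bound the projected error of instrumental variable estimators without identification assumptions, and Amortila et al.\ (2026) analyze off-policy LSTD.

The closest work in technique concerns least squares, which is the case $z=x$. Jain et al.\ (2018) introduced the statistical condition number and proved acceleration under strong convexity. Varre and Flammarion (2022) proved the rate $\sigma^2d/n+\kappa\ell\|\theta^*\|^2/n^2$ without strong convexity, where $\sigma^2$ bounds the gradient noise covariance relative to $C$. Our regression subroutine uses their principle of dividing the momentum step-size by $\kappa$, and part (c) of Lemma~\ref{lem:reg} is a variant of their result. Parts (a) and (b) are what allow us to nest the subroutine in a primal-dual iteration. Table~\ref{tab:comparison} summarizes the comparison.

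We also borrow the following ideas. Preconditioning has been applied to primal-dual methods (Pock \& Chambolle, 2011) and to TD learning (Dabney \& Thomas, 2014; Pan et al., 2017). Alternating gradient steps on a bilinear game conserve a quadratic energy (Bailey et al., 2020). Our initialization minimizes the mean-square TD error, as does the single-sample residual gradient method of Baird (1995). Confidence boosting by medians is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Analysis} & \textbf{Setting} & \textbf{Free of $\sigma_{\min}(A)$} & \textbf{Squared error}\\
\hline\hline
Liu et al.\ (2018) & off-policy & yes & $R^2/\sqrt n$\\ \hline
Raj et al.\ (2022) & off-policy & yes & $O(1/n)$\\ \hline
G.~Li et al.\ (2024) & off-policy & no & $\tilde O(1/n)$\\ \hline
Varre and Flammarion (2022) & least squares & yes & $\sigma^2d/n+\kappa\ell\|\theta^*\|^2/n^2$\\ \hline
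This paper & off-policy & yes & $\kappa\sigma_*^2/n+\kappa\ell\|\theta^*\|^2/n^2$\\ \hline
\end{tabular}
\caption{Comparison of linear-cost methods, each in its own error criterion.}
\label{tab:comparison}
\end{table}

\section{Whitened Saddle-Point Formulation}

The residual has the saddle-point representation $\sqrt{J(\theta)}=\max_{\|y\|_M\le1}\langle b-A\theta,y\rangle$. GTD algorithms take Euclidean steps in $\theta$ and $y$. We instead measure $y$ in the norm of $M$ and $\theta$ in the norm of $N$. The steepest ascent and descent directions are then $M^{-1}(b-A\theta)$ and $N^{-1}A^\top y$.

\begin{proposition}\label{pro:geometry}
The vector $M^{-1}(b-A\theta)$ is the population ridge regression coefficient of $\tilde r-x^\top\theta$ on $z$, and $N^{-1}A^\top y$ is that of $z^\top y$ on $x$. Moreover, for all $y,\theta,\theta'$,
\begin{gather}
|y^\top A\theta|\le\|y\|_M\|\theta\|_N,\label{eq:coupling}\\
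D(\theta)\le2D(\theta')+2\|\theta-\theta'\|_N^2,\qquad
\|\theta-\theta'\|_N^2\le2D(\theta)+2D(\theta').\label{eq:triangle}
\end{gather}
\end{proposition}
\begin{proof}
The first claim restates the normal equations. Eq.~\eqref{eq:coupling} is the Cauchy--Schwarz inequality for $\E[(z^\top y)(x^\top\theta)]$. Finally, $D(\theta)$ is the squared norm of $(\tilde r-x^\top\theta,\sqrt\lambda\,\theta)$ in $L^2\times\mathbb R^d$. The distance between two such points is $\|\theta-\theta'\|_N$, which gives Eq.~\eqref{eq:triangle}.
\end{proof}

By Eq.~\eqref{eq:coupling}, the coupling between the variables has norm at most one in this geometry, so unit step-sizes are stable. By Eq.~\eqref{eq:triangle}, the minimizer of $D$ is within squared distance $4(\sigma_*^2+\lambda\|\theta^*\|^2)$ of $\theta^*$. This quantity takes the place of $R^2$. We will see that momentum makes it affordable to take $\lambda$ of order $1/n$.

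\section{Finite-Sample Analysis}

We first describe the algorithms, then state our assumptions, and then prove the bounds. The parameters $\ell$ and $\kappa$ are defined in Section~\ref{sec:ass}.

\subsection{The Whitened GTD Algorithms}

For an integer $K\ge1$, set
\begin{equation}\label{eq:params}
\beta=\frac1{4\ell},\qquad \eta=\frac{\beta}{3\kappa},\qquad
m=m(K)=\Big\lceil600\kappa K+17\sqrt{\kappa\ell/\lambda}\,\Big\rceil .
\end{equation}
A \emph{linear target} is a fixed linear combination $\psi$ of the coordinates of $(z,x,\tilde r)$. Algorithm~\ref{alg:reg} regresses a linear target on a regressor $\varphi\in\{z,x\}$. Every call consumes $m$ new samples.

\begin{algorithm}[ht]
\caption{$\Reg(\varphi,\psi)$}\label{alg:reg}
\begin{algorithmic}[1]
\STATE $w_0=p_0=0$
\FOR{$t=0,\dots,m-1$}
\STATE Compute $(\varphi_t,\psi_t)$ from a new sample and set $g_t=\varphi_t(\varphi_t^\top w_t-\psi_t)+\lambda w_t$
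\STATE $p_{t+1}=p_t-\eta g_t$,\qquad $w_{t+1}=w_t-\beta g_t+p_{t+1}$
\ENDFOR
\STATE OUTPUT $\bar w=\frac1m\sum_{t=0}^{m-1}w_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{WGTD}\label{alg:wgtd}
\begin{algorithmic}[1]
\STATE $\theta_1=\Reg(x,\tilde r)$,\qquad $y_1=0$
\FOR{$k=1,\dots,K-1$}
\STATE $y_{k+1}=y_k+\Reg(z,\ \tilde r-x^\top\theta_k)$
\STATE $\theta_{k+1}=\theta_k+\Reg(x,\ z^\top y_{k+1})$
\ENDFOR
\STATE OUTPUT $\bar\theta=\frac1K\sum_{k=1}^K\theta_k$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:wgtd} uses at most $2Km$ samples, $O(d)$ memory and $O(d)$ operations per sample.

To obtain high confidence, we run it several times and compare the outputs. The \emph{score} of a vector $\theta$ is computed from a block of $2Km$ samples. On the first half of the block, let $\hat y$ be the average of $K$ calls to $\Reg(z,\tilde r-x^\top\theta)$. Let $\hat M$, $\hat N$ and $\hat D$ be defined as $M$, $N$ and $D$, with expectations replaced by averages over the second half. The score is
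\[
\hat F(\theta)=\|\hat y\|_{\hat M}^2+\hat D(\theta)/K^2 .
\]
It requires only the running sums of $(z^\top\hat y)^2$ and $(\tilde r-x^\top\theta)^2$, so no matrix is stored.

\begin{algorithm}[ht]
\caption{WGTD with confidence $1-\delta$}\label{alg:boost}
\begin{algorithmic}[1]
\STATE Let $\iota=\log(7/\delta)$, and let $q$ be the least odd integer with $q\ge16\iota$
\STATE Let $K$ be the largest integer with $4qKm(K)\le n$
\STATE Run Algorithm~\ref{alg:wgtd} independently $q$ times to obtain $q$ candidates
\STATE Score all candidates, in parallel, on each of $q$ new blocks
\STATE OUTPUT a candidate $\hat\theta$ with the smallest median score
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:boost} makes one pass over at most $n$ samples. It uses $O(d\iota+\iota^2)$ memory and $O(d\iota)$ operations per sample.

\subsection{Assumptions}\label{sec:ass}

Theorem~\ref{thm:main} and the results leading to it hold for any i.i.d.\ triples $(z,x,\tilde r)$ that satisfy the two assumptions below, with the definitions in Eq.~\eqref{eq:abc}.

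\begin{assumption}[Boundedness]\label{ass:bound}
We have $\|z\|^2\le\ell$ and $\|x\|^2\le\ell$ almost surely, $\E\tilde r^2<\infty$, and $0<\lambda\le\ell$.
\end{assumption}

If every feature is bounded by $L$, as in Liu et al.\ (2018), we may take $\ell=4\rho_{\max}L^2d$.

\begin{assumption}[Statistical Condition Number]\label{ass:kappa}
The number $\kappa\ge1$ satisfies, for every linear target $\psi$,
\[
\E\big[\|z\|_{M^{-1}}^2\psi^2\big]\le\kappa\,\E\psi^2,\qquad
\E\big[\|x\|_{N^{-1}}^2\psi^2\big]\le\kappa\,\E\psi^2 .
\]
\end{assumption}

Assumption~\ref{ass:kappa} excludes no problem. Any almost sure bound $\kappa\ge1$ on $\|z\|^2_{M^{-1}}$ and $\|x\|^2_{N^{-1}}$ is valid, so $\kappa=\ell/\lambda$ always is. The following choices are valid for every $\lambda$.
\begin{itemize}
\item If $\E\psi^4\le\chi(\E\psi^2)^2$ for all linear targets, then $\kappa=\chi d$ is valid. To see this, apply the Cauchy--Schwarz inequality to each coordinate of $M^{-1/2}z$ and use $\mathrm{tr}(M^{-1}C)\le d$. The argument for $x$ is the same.
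\item If the triple takes finitely many values, each with probability at least $p_{\min}$, then $\kappa=1/p_{\min}$ is valid, because $C\succeq p_{\min}zz^\top$ and $S\succeq p_{\min}xx^\top$.
\end{itemize}
Both choices are invariant under invertible linear transformations of the features. Neither deteriorates as $A$ approaches a singular matrix.

\subsection{Finite-Sample Performance Bounds}

The calls to Algorithm~\ref{alg:reg} are too short to solve their regressions accurately. The next lemma shows why this is harmless: their bias only replaces the ideal preconditioner by another fixed symmetric one.

\begin{lemma}\label{lem:reg}
Let $(\varphi,H)$ be $(z,M)$ or $(x,N)$. There is a deterministic symmetric matrix $P_H$ that commutes with $H$ and satisfies
\begin{equation}\label{eq:P}
\tfrac34H^{-1}\preceq P_H\preceq\tfrac54H^{-1},
\end{equation}
such that for every linear target $\psi$, the output $\bar w=\Reg(\varphi,\psi)$ has the following properties:
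\begin{enumerate}
\item[(a)] $\E\bar w=P_H\,\E[\varphi\psi]$;
\item[(b)] $\E\|\bar w-\E\bar w\|_H^2\le(16\kappa/m)\,\E\psi^2$;
\item[(c)] $\E\|\bar w-w^*\|_H^2\le f(w^*)$, where $w^*$ minimizes $f(w)=\E(\varphi^\top w-\psi)^2+\lambda\|w\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:reg}.
\end{proof}

We measure progress by the strongly convex quadratic
\[
F(\theta)=J(\theta)+D(\theta)/K^2,
\]
which is a ridge version of the $k$-class criterion of instrumental variable regression (see Fuller, 1977). Let $\theta^\circ$ be its minimizer. We write $F_\circ$, $J_\circ$ and $D_\circ$ for the values of $F$, $J$ and $D$ at $\theta^\circ$.

\begin{proposition}\label{pro:exp}
Under Assumptions~\ref{ass:bound} and~\ref{ass:kappa}, the output of Algorithm~\ref{alg:wgtd} satisfies $\E F(\bar\theta)\le114F_\circ$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:exp}. Its outline is as follows. The homogeneous part of the mean iteration conserves a quadratic energy. By Lemma~\ref{lem:reg}(b), the noise increases this energy by a fraction of order $1/K$ per step, so it remains controlled for $K$ steps. The dual variable accumulates the residuals, so a bound on the energy is a bound on $K^2J(\bar\theta)$.
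\end{proof}

\begin{lemma}\label{lem:score}
For every fixed $\theta$, each of the inequalities
\[
\hat F(\theta)\le8F(\theta),\qquad F(\theta)\le40\hat F(\theta)+210F_\circ
\]
holds with probability at least $3/4$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:score}.
\end{proof}

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let Assumptions~\ref{ass:bound} and~\ref{ass:kappa} hold, let $\delta\in(0,1)$, and let $n\ge c\iota(\kappa+\sqrt{\kappa\ell/\lambda})$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:boost} satisfies
\begin{equation}\label{eq:main}
J(\hat\theta)\le c\min_{\theta\in\mathbb R^d}\left\{J(\theta)+\frac{\kappa\iota}{n}\Big(1+\frac{\ell\iota}{\lambda n}\Big)\Big(\sigma^2(\theta)+\lambda\|\theta\|^2\Big)\right\}.
\end{equation}
With $\iota$ replaced by $1$ throughout, the same bound holds for $\E J(\bar\theta)$, where $\bar\theta$ is the output of Algorithm~\ref{alg:wgtd} and $K$ is the largest integer with $2Km(K)\le n$.
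\end{theorem}
\begin{proof}
We have $q\le18\iota$, so the condition on $n$ ensures $K\ge1$. By Proposition~\ref{pro:exp} and Markov's inequality, each candidate has $F\le456F_\circ$ with probability at least $3/4$. Hence the candidate $\theta'$ with the smallest value of $F$ satisfies this bound with probability at least $1-4^{-q}$.

Now condition on the candidates. The $q$ scores of any one candidate are independent. By Hoeffding's inequality, each inequality of Lemma~\ref{lem:score} holds for their median $\tilde F$ with probability at least $1-e^{-q/8}$. We use the first inequality for $\theta'$ and the second for all $q$ candidates. The total failure probability is at most
\[
4^{-q}+(q+1)e^{-q/8}\le(q+2)e^{-q/8}\le7e^{-q/16}\le\delta .
\]
On the remaining event,
\[
F(\hat\theta)\le40\tilde F(\hat\theta)+210F_\circ\le40\tilde F(\theta')+210F_\circ\le320F(\theta')+210F_\circ\le cF_\circ .
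\]
It remains to bound $1/K^2$. The maximality of $K$ gives
\[
n<4q(K+1)m(K+1)\le8qK\big(1201\kappa K+17\sqrt{\kappa\ell/\lambda}\big).
\]
One of the two terms on the right is at least $n/2$. Therefore
\[
\frac1{K^2}\le c\Big(\frac{\kappa\iota}{n}+\frac{\kappa\ell\iota^2}{\lambda n^2}\Big),
\]
and Eq.~\eqref{eq:main} follows because $J\le F$. The bound in expectation follows from Proposition~\ref{pro:exp} and the same calculation with $4q$ replaced by $2$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that $A\theta^*=b$. Under the conditions of Theorem~\ref{thm:main}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $\lambda=\ell\iota/n$, so that the condition on $n$ becomes $n\ge c\kappa\iota$. Then
\[
\frac{\|A\hat\theta-b\|^2}{\tau_C+\lambda}\le J(\hat\theta)\le
c\left(\frac{\kappa\sigma_*^2\iota}{n}+\frac{\kappa\ell\|\theta^*\|^2\iota^2}{n^2}\right).
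\]
\item[(b)] Let $\nu>0$ and $\lambda=\min\{\nu,\ell\iota/n\}$. Then
\[
\mathrm{MSPBE}(\hat\theta)\le c\left(\frac{\kappa\sigma_*^2\iota}{n}+\frac{\kappa\ell\iota^2}{n^2}\Big(\|\theta^*\|^2+\frac{\sigma_*^2}{\nu}\Big)\right).
\]
\item[(c)] Let $\lambda=\ell$ and $\kappa=1$, which is always a valid choice. Then
\[
\|A\hat\theta-b\|^2\le c\,\ell\,\big(\sigma_*^2+\ell\|\theta^*\|^2\big)\,\iota/n .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\theta=\theta^*$ in Eq.~\eqref{eq:main} and apply Eq.~\eqref{eq:compare}. For (b), note that $1+\ell\iota/(\lambda n)$ is bounded both by $2+\ell\iota/(\nu n)$ and by $2\ell\iota/(\lambda n)$. For (c), use $\tau_C\le\ell$.
\end{proof}

\noindent\textbf{Remark:} Algorithm~\ref{alg:boost} can instead generate and score the candidates one at a time on separate blocks, keeping only the best so far. It then needs $O(d+\iota)$ memory and $O(d)$ operations per sample. The sample count becomes $2q(q+1)Km$, so the same proof gives Theorem~\ref{thm:main} with $\iota^2$ in place of $\iota$.

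\subsubsection{On-Policy and Off-Policy Performance Bounds}

We now bound the error in the value function. As in Liu et al.\ (2018), this step assumes that $A$ and $C$ are non-singular. Define
\[
h=\sigma_{\min}(C^{-1/2}AC^{-1/2}),\qquad \kappa_0=\sup_s\|\phi(s)\|_{C^{-1}}^2,\qquad B=\sup_s\|\phi(s)\|<\infty .
\]
A small modification makes the bound depend only on the state leverage $\kappa_0$. For each sample, toss a fair coin. In place of Eq.~\eqref{eq:triple}, use the triple $\sqrt{2\rho}\,(\phi,\Delta\phi,r)$ on heads and $(0,\sqrt2\,\phi,0)$ on tails. Below, $\sigma_*^2$ keeps its original meaning.

\begin{proposition}\label{pro:value}
Run Algorithm~\ref{alg:boost} on these triples with $\lambda=\nu$, $\ell=8\rho_{\max}B^2$ and $\kappa=8\rho_{\max}\kappa_0$. If $n\ge c\iota\rho_{\max}B\sqrt{\kappa_0/\nu}$, then with probability at least $1-\delta$,
\[
\|V-\Phi\hat\theta\|_\xi\le\|V-\Phi\theta^*\|_\xi+
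\frac{c\,(\sigma_*+\|\Phi\theta^*\|_\xi)}{h}
\left(\sqrt{\frac{\rho_{\max}\kappa_0\iota}{n}}+\frac{\rho_{\max}B\iota}{n}\sqrt{\frac{\kappa_0}{\nu}}\right).
\]
\end{proposition}
\begin{proof}
The modification leaves $A$, $b$ and $C$ unchanged. It adds $C$ to $S$ and $\|\theta\|_C^2$ to $\sigma^2(\theta)$. Thus $M\succeq C$ and $N\succeq C$. Since $\|\Delta\phi\|\le2B$, $\|\Delta\phi\|_{C^{-1}}\le2\sqrt{\kappa_0}$ and $\rho_{\max}\ge1$, the stated $\ell$ and $\kappa$ are valid. The condition on $n$ in Theorem~\ref{thm:main} holds because $\kappa_0\le B^2/\nu$.

For the modified triples, $D(\theta^*)\le\sigma_*^2+2\|\Phi\theta^*\|_\xi^2$. Moreover,
\[
h^2\|\Phi(\hat\theta-\theta^*)\|_\xi^2\le\mathrm{MSPBE}(\hat\theta)\le2J(\hat\theta).
\]
Theorem~\ref{thm:main} and the triangle inequality give the result.
\end{proof}

Write $A=C-\gamma C'$, where $C'=\E[\rho\,\phi(s)\phi(s')^\top]$. If $\|C^{-1/2}C'C^{-1/2}\|\le1$, then $h\ge1-\gamma$. On-policy, with $\xi$ stationary, this condition follows from the Cauchy--Schwarz inequality. In that case we also have $\|V-\Phi\theta^*\|_\xi\le\|V-\Pi V\|_\xi/(1-\gamma)$ (Tsitsiklis \& Van Roy, 1997). Off-policy, the condition is equivalent to the matrix inequality of Kolter (2011), which Liu et al.\ (2018) assume.

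In both cases, the $n^{-1/4}$ estimation error in their Propositions~4 and~5 is replaced by an $n^{-1/2}$ term that does not depend on the choice of basis. The conditioning of the features enters only through $\nu^{-1/2}/n$.

\section{Further Analysis}

This section discusses the size of the improvement, its optimality, and dependent data.

\subsection{Acceleration Analysis}

Fix a finite problem with non-singular $A$ and $C$ and with $\theta_1^*\ne0$, and multiply the first feature by $n^{-1/2}$. The function space, the MSPBE of each function in it, $\sigma_*$ and $\kappa=1/p_{\min}$ are unchanged, and $\ell$ remains valid. Both $\|\theta^*\|^2$ and $1/\nu$ become of order $n$. A bound that contains $\|\theta^*\|^2/n$ or $1/(\nu n)$ therefore no longer tends to zero. Corollary~\ref{cor:main}(b) still gives an MSPBE of order $1/n$.

The gain comes from the way the samples are divided. With $\lambda=\ell/n$, Algorithm~\ref{alg:wgtd} takes about $\sqrt{n/\kappa}$ steps of about $\sqrt{n\kappa}$ samples each. Our analysis needs blocks of this length to keep the noise of the outer iteration stable. With momentum, the same length suffices to whiten all directions with eigenvalue above $\ell/n$.

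\subsection{Lower Bounds}

Since $\kappa=\ell/\lambda$ is always valid, it suffices to consider $\kappa\le\ell/\lambda$. The estimators below have unlimited memory and computation.

\begin{proposition}\label{pro:lower}
Let $\kappa\ge1$ and $0<\lambda\le\ell/\kappa$. Consider policy evaluation problems that satisfy Assumptions~\ref{ass:bound} and~\ref{ass:kappa} and have a solution $\theta^*$.
\begin{enumerate}
\item[(a)] Let $\sigma>0$, $\delta\in(0,1/4)$ and $n\ge2\kappa\log\frac1{4\delta}$. For every estimator there is a problem with $D(\theta^*)\le\sigma^2$ on which, with probability at least $\delta$,
\[
J(\hat\theta)\ge\frac{\kappa\sigma^2}{6n}\log\frac1{4\delta}.
\]
\item[(b)] Let $\gamma>0$, $R>0$, $\Lambda\ge1$ and $n\ge\kappa$. There is a finite family of problems with $\sigma_*=0$ and $\|\theta^*\|=R$ with the following property. If an estimator satisfies $\E\|\hat\theta\|^2\le\Lambda^2R^2$ on every member, then on some member
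\[
\E J(\hat\theta)\ge\frac{\kappa\lambda R^2}{40\Lambda^2n}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

For $\lambda\ge\ell\iota/n$, Theorem~\ref{thm:main} gives $J(\hat\theta)\le c\kappa D(\theta^*)\iota/n$. By part (a), this is minimax optimal up to a universal constant for $\delta\le1/8$.

Part (b) with $\lambda=\ell/n$ matches the second term $\kappa\ell R^2/n^2$ of the bound in expectation. It applies to any method that projects onto a ball of radius $O(R)$. It also applies to Algorithm~\ref{alg:wgtd}, for which Proposition~\ref{pro:exp} gives $\E\|\bar\theta\|^2\le114R^2$ on these problems. The dimension in part (b) grows with $n$, so it does not exclude a smaller second term in fixed dimension.

\subsection{Learning from a Trajectory}

Suppose that the $t$-step distribution of the behavior chain is within total variation distance $\delta/n$ of $\xi$ from every initial state. Discard $t$ transitions before each one that is used. Coupling the retained samples one at a time shows that their joint law is within total variation distance $\delta$ of the i.i.d.\ law. Hence Eq.~\eqref{eq:main} holds with probability at least $1-2\delta$ on a trajectory of length $n(t+1)$.

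\section{Summary}

We have shown that a gradient TD method can whiten both of its variables at linear cost. The leading term of the resulting residual bound is minimax optimal and involves neither the norm of the solution nor the spectrum of $A$. The norm of the solution appears only at order $1/n^2$.

Like accelerated methods for least squares, the algorithm needs upper bounds on $\ell$ and $\kappa$. We have not optimized the constants or evaluated the method empirically. Adapting to an unknown $\kappa$, using every transition of a trajectory, and adding eligibility traces are left for future work.

\appendix

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

All iterates are square integrable, since the regressors are bounded and $\E\tilde r^2<\infty$. We have $\lambda I\preceq H\preceq2\ell I$, $w^*=H^{-1}\E[\varphi\psi]$ and
\[
f(w)=f(w^*)+\|w-w^*\|_H^2 .
\]
Let $\E_t$ denote expectation given the samples before step $t$. Then $g_t=H(w_t-w^*)+\zeta_t$, where $\zeta_t$ is $\varphi_t(\varphi_t^\top w_t-\psi_t)$ minus its conditional mean. Conditionally, $\varphi^\top w_t-\psi$ is a linear target. The two assumptions therefore give
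\begin{equation}\label{eq:zeta}
\E_t\zeta_t=0,\qquad \E_t\|\zeta_t\|^2\le\ell f(w_t),\qquad \E_t\|\zeta_t\|_{H^{-1}}^2\le\kappa f(w_t).
\end{equation}

\paragraph{Step 1: An energy inequality.} Define
\[
\mathcal E(e,p)=\langle e,e-p\rangle+\frac1\eta\Big(\|p\|_{H^{-1}}^2-\frac\beta2\|p\|^2\Big).
\]
We have $\langle e,p\rangle\le\frac12\|e\|^2+\frac12\|p\|^2$, $\|p\|^2\le2\ell\|p\|_{H^{-1}}^2$ and $(\beta+\eta)\ell\le\frac13$. Hence
\begin{equation}\label{eq:coercive}
\mathcal E(e,p)\ge\frac12\|e\|^2+\frac2{3\eta}\|p\|_{H^{-1}}^2 .
\end{equation}
For any vector $g$, let $p^+=p-\eta g$ and $e^+=e-\beta g+p^+$. Expanding $\langle e^+,e^+-p^+\rangle=\langle e+p-(\beta+\eta)g,\,e-\beta g\rangle$ and the squared norms of $p^+$, we find
\[
\mathcal E(e^+,p^+)-\mathcal E(e,p)=2\langle p,e-H^{-1}g\rangle-(2\beta+\eta)\langle e,g\rangle
+\beta\big(\beta+\tfrac\eta2\big)\|g\|^2+\eta\|g\|_{H^{-1}}^2 .
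\]
Take $g=He+\zeta$, where $\zeta$ has mean zero. The first term then has mean zero. Using $\beta+\eta/2\le1/(3\ell)$ and $\|He\|^2\le2\ell\|e\|_H^2$, we obtain
\begin{equation}\label{eq:drift}
\E\,\mathcal E(e^+,p^+)\le\mathcal E(e,p)-\frac{4\beta}3\|e\|_H^2
+\frac\beta3\Big(\frac{\E\|\zeta\|^2}{\ell}+\frac{\E\|\zeta\|_{H^{-1}}^2}{\kappa}\Big).
\end{equation}

\paragraph{Step 2: The mean.} The pair $(\bar e_t,\bar p_t)=(\E w_t-w^*,\E p_t)$ follows the recursion of Step~1 with $\zeta=0$. It starts from $(-w^*,0)$, which has energy $\|w^*\|^2$. Eqs.~\eqref{eq:coercive} and~\eqref{eq:drift} give
\begin{equation}\label{eq:mean1}
\sum_{t<m}\|\bar e_t\|_H^2\le3\ell\|w^*\|^2,\qquad \|\bar p_m\|_{H^{-1}}^2\le\frac{3\eta}2\|w^*\|^2 .
\end{equation}
The pair $(H^{1/2}\bar e_t,H^{1/2}\bar p_t)$ follows the same noiseless recursion, so also
\begin{equation}\label{eq:mean2}
\|\bar e_t\|_H^2\le2\|w^*\|_H^2\qquad\text{for all }t.
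\end{equation}
Summing the momentum updates gives $\bar p_m=-\eta mH(\E\bar w-w^*)$. Since $m^2\ge289\kappa\ell/\lambda$,
\begin{equation}\label{eq:bias}
\|\E\bar w-w^*\|_H^2\le\frac{3\|w^*\|^2}{2\eta m^2}=\frac{18\kappa\ell}{m^2}\|w^*\|^2\le\frac1{16}\|w^*\|_H^2 .
\end{equation}
The noiseless recursion is linear, so $\E\bar w-w^*=-Uw^*$ for a polynomial $U$ in $H$ whose coefficients depend only on $\beta$, $\eta$ and $m$. The derivation of Eq.~\eqref{eq:bias} is deterministic and applies to every starting vector. Hence the eigenvalues of $U$ lie in $[-\frac14,\frac14]$. The matrix $P_H=(I-U)H^{-1}$ satisfies Eq.~\eqref{eq:P} and part (a).

\paragraph{Step 3: The fluctuation.} The pair $(\tilde e_t,\tilde p_t)=(w_t-\E w_t,\,p_t-\E p_t)$ follows the recursion of Step~1 with noise $\zeta_t$, starting from zero. Put
\[
X=\sum_{t<m}\E\|\tilde e_t\|_H^2,\qquad Y=\sum_{t<m}f(\E w_t),
\]
so that $\sum_{t<m}\E f(w_t)=X+Y$. Summing Eq.~\eqref{eq:drift} and using Eqs.~\eqref{eq:zeta} and~\eqref{eq:coercive}, we get
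\[
\frac2{3\eta}\E\|\tilde p_m\|_{H^{-1}}^2\le-\frac{4\beta}3X+\frac{2\beta}3(X+Y).
\]
Equivalently, $\E\|\tilde p_m/\eta\|_{H^{-1}}^2\le3\kappa(Y-X)$. The momentum updates give
\[
mH(\bar w-\E\bar w)=-\tilde p_m/\eta-\sum_{t<m}\zeta_t .
\]
The $\zeta_t$ are martingale differences, so
\begin{equation}\label{eq:var}
m^2\,\E\|\bar w-\E\bar w\|_H^2\le6\kappa(Y-X)+2\kappa(X+Y)\le8\kappa Y .
\end{equation}
By Eq.~\eqref{eq:mean2}, $Y\le m\big(f(w^*)+2\|w^*\|_H^2\big)\le2mf(0)=2m\,\E\psi^2$. This proves (b).

By Eq.~\eqref{eq:mean1}, we also have $Y\le mf(w^*)+3\ell\|w^*\|^2$. Combining Eqs.~\eqref{eq:bias} and~\eqref{eq:var},
\[
\E\|\bar w-w^*\|_H^2\le\frac{8\kappa}mf(w^*)+\frac{42\kappa\ell}{m^2}\|w^*\|^2
\le\frac12f(w^*)+\frac\lambda2\|w^*\|^2\le f(w^*).
\]
This proves (c). \qed

\section{Proof of Proposition~\ref{pro:exp}}\label{app:exp}

For the analysis, extend the loop to $k=K$. This does not change the output.

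\paragraph{Step 1: Whitened coordinates.} Define
\[
u_k=P_N^{-1/2}(\theta_k-\theta^\circ),\quad v_k=P_M^{-1/2}y_k,\quad
G=P_M^{1/2}AP_N^{1/2},\quad b_\circ=P_M^{1/2}(b-A\theta^\circ).
\]
Eqs.~\eqref{eq:coupling} and~\eqref{eq:P} give $\|G\|\le\frac54$ and $\|b_\circ\|^2\le\frac54J_\circ$. Each regression uses new samples, so Lemma~\ref{lem:reg} applies conditionally on the past. By part (a),
\begin{equation}\label{eq:outer}
v_{k+1}=v_k+b_\circ-Gu_k+\varepsilon_k,\qquad u_{k+1}=u_k+G^\top v_{k+1}+\varepsilon_k',
\end{equation}
where $\varepsilon_1,\varepsilon_1',\varepsilon_2,\dots$ are martingale differences. Since $\frac43\cdot\frac{16\kappa}m\le\frac1{28K}$, part (b) gives
\begin{equation}\label{eq:eps}
\E\|\varepsilon_k\|^2\le\frac{\E D(\theta_k)}{28K},\qquad
\E\|\varepsilon_k'\|^2\le\frac{\E\|y_{k+1}\|_M^2}{28K}.
\end{equation}
In the initial regression, $f=D$. Let $w^*$ be its minimizer. By part (c),
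\[
\E\|\theta_1-\theta^\circ\|_N^2\le2\E\|\theta_1-w^*\|_N^2+2\|\theta^\circ-w^*\|_N^2
\le2D(w^*)+2\big(D_\circ-D(w^*)\big)=2D_\circ .
\]
Therefore $\E\|u_1\|^2\le\frac83D_\circ$.

\paragraph{Step 2: Conserved norms.} Define
\[
|(u,v)|_\pm^2=\|u\|^2+\|v\|^2\pm\langle v,Gu\rangle .
\]
These are Hilbert norms, since completing the square gives
\begin{equation}\label{eq:equiv}
|(u,v)|_\pm^2\ge\big(1-\tfrac14\|G\|^2\big)\max\{\|u\|^2,\|v\|^2\}\ge\tfrac35\max\{\|u\|^2,\|v\|^2\}.
\end{equation}
Both agree with the Euclidean norm when one component is zero. Direct expansion shows that
\[
|(u,\,v-Gu)|_+=|(u,v)|_-,\qquad |(u+G^\top v,\,v)|_-=|(u,v)|_+ .
\]
Let $\mu_k=(\E|(u_k,v_k)|_-^2)^{1/2}$ and $\mu_k'=(\E|(u_k,v_{k+1})|_+^2)^{1/2}$. These identities and Eq.~\eqref{eq:outer} give
\begin{equation}\label{eq:mu}
(\mu_k')^2\le(\mu_k+\|b_\circ\|)^2+\E\|\varepsilon_k\|^2,\qquad
\mu_{k+1}^2=(\mu_k')^2+\E\|\varepsilon_k'\|^2 .
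\end{equation}

\paragraph{Step 3: Stability.} Let $T=\max_{k\le K}\max\{\mu_k,\mu_k'\}$, which is finite. By Eqs.~\eqref{eq:triangle}, \eqref{eq:P} and~\eqref{eq:equiv}, for $k\le K$,
\begin{equation}\label{eq:Dk}
\E D(\theta_k)\le2D_\circ+\tfrac{25}6T^2,\qquad \E\|y_{k+1}\|_M^2\le\tfrac{25}{12}T^2 .
\end{equation}
Substituting in Eq.~\eqref{eq:eps},
\begin{equation}\label{eq:noise}
\sum_{k\le K}\E\|\varepsilon_k\|^2\le\frac{D_\circ}{12}+\frac{T^2}6,\qquad
\sum_{k\le K}\E\|\varepsilon_k'\|^2\le\frac{T^2}{12}.
\end{equation}
We sum Eq.~\eqref{eq:mu} up to the index at which the maximum $T$ is attained. Since $\mu_1^2=\E\|u_1\|^2$, this yields
\[
T^2\le\frac83D_\circ+2K\|b_\circ\|T+K\|b_\circ\|^2+\frac{D_\circ}{12}+\frac{T^2}4 .
\]
Using $2K\|b_\circ\|T\le\frac14T^2+4K^2\|b_\circ\|^2$ and rearranging,
\begin{equation}\label{eq:T}
T^2\le\tfrac{11}2D_\circ+10K^2\|b_\circ\|^2\le\tfrac{11}2D_\circ+\tfrac{25}2K^2J_\circ .
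\end{equation}

\paragraph{Step 4: The residual.} Summing the first recursion in Eq.~\eqref{eq:outer} gives
\[
KP_M^{1/2}(b-A\bar\theta)=v_{K+1}-\sum_{k\le K}\varepsilon_k .
\]
By Eqs.~\eqref{eq:P}, \eqref{eq:equiv} and~\eqref{eq:noise},
\[
K^2\,\E J(\bar\theta)\le\frac43\Big(\frac{10}3T^2+\frac{D_\circ}6+\frac{T^2}3\Big)=\frac{44}9T^2+\frac29D_\circ .
\]
By convexity and Eq.~\eqref{eq:Dk}, $\E D(\bar\theta)\le2D_\circ+\frac{25}6T^2$. Adding the two bounds and using Eq.~\eqref{eq:T},
\[
K^2\,\E F(\bar\theta)\le\frac{163}{18}T^2+\frac{20}9D_\circ\le53D_\circ+114K^2J_\circ\le114K^2F_\circ .
\]
Dividing by $K^2$ proves the proposition. \qed

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

By Lemma~\ref{lem:reg}, $\E\hat y=P_M(b-A\theta)$. Since $P_M$ commutes with $M$ and the $K$ calls are independent,
\begin{equation}\label{eq:yhat}
\tfrac9{16}J(\theta)\le\|\E\hat y\|_M^2\le\tfrac{25}{16}J(\theta),\qquad
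\E\|\hat y-\E\hat y\|_M^2\le\frac{16}{600}\cdot\frac{D(\theta)}{K^2}.
\end{equation}
The two halves of the block are independent, so
\[
\E\hat F(\theta)=\E\|\hat y\|_M^2+D(\theta)/K^2\le2F(\theta).
\]
Markov's inequality gives the first claim.

For the second claim, note that for a fixed vector $y$, Assumption~\ref{ass:kappa} gives
\[
\E(z^\top y)^4\le\|y\|_M^2\,\E\big[\|z\|_{M^{-1}}^2(z^\top y)^2\big]\le\kappa\|y\|_M^4 .
\]
By Chebyshev's inequality, $\|y\|_M^2\le2\|y\|_{\hat M}^2$ except with probability at most $4\kappa/(Km)\le4/600$. The same holds for $N$ and $\hat N$. Consider the four events
\begin{align*}
\|\hat y\|_M^2&\le2\|\hat y\|_{\hat M}^2,&
\|\theta-\theta^\circ\|_N^2&\le2\|\theta-\theta^\circ\|_{\hat N}^2,\\
\|\hat y-\E\hat y\|_M^2&\le D(\theta)/K^2,&
\hat D(\theta^\circ)&\le5D_\circ .
\end{align*}
Their failure probabilities are at most $4/600$, $4/600$, $16/600$ and $1/5$. For the first we condition on $\hat y$, and for the last two we use Markov's inequality. Thus all four hold with probability at least $3/4$.

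Suppose that they do. Eq.~\eqref{eq:triangle} also holds for the empirical quantities, so
\[
D(\theta)\le2D_\circ+4\|\theta-\theta^\circ\|_{\hat N}^2\le2D_\circ+8\hat D(\theta)+8\hat D(\theta^\circ)\le42D_\circ+8\hat D(\theta).
\]
By Eq.~\eqref{eq:yhat},
\[
J(\theta)\le\tfrac{32}9\big(\|\hat y\|_M^2+D(\theta)/K^2\big)\le8\|\hat y\|_{\hat M}^2+4D(\theta)/K^2 .
\]
Hence $F(\theta)\le8\|\hat y\|_{\hat M}^2+5D(\theta)/K^2\le40\hat F(\theta)+210F_\circ$. \qed

\section{Proof of Proposition~\ref{pro:lower}}\label{app:lower}

Both constructions have a single action, so $\rho=1$. The distribution $\xi$ is not stationary.

\paragraph{Part (a).} Take $d=1$ and three states $0,+,-$, all of which move to state $0$. State $0$ has zero feature and zero reward. Let $\phi(\pm)=\sqrt\ell$ and $r(\pm)=\pm\sigma\sqrt\kappa$. Define $\epsilon>0$ by $\epsilon^2=\frac\kappa{3n}\log\frac1{4\delta}$, so that $\epsilon\le\frac12$. For $\omega\in\{-1,1\}$, let
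\[
\xi_\omega(\pm)=\frac{1\pm\omega\epsilon}{2\kappa},\qquad \xi_\omega(0)=1-\frac1\kappa .
\]
Then $A=C=S=\ell/\kappa\ge\lambda$, and both assumptions hold. The solution is $\theta^*=\omega\epsilon\sigma\sqrt{\kappa/\ell}$. We have $\sigma_*^2=(1-\epsilon^2)\sigma^2$ and $\lambda(\theta^*)^2\le\epsilon^2\sigma^2$, so $D(\theta^*)\le\sigma^2$. Whenever $\omega\hat\theta\le0$,
\[
J(\hat\theta)\ge\frac C2(\hat\theta-\theta^*)^2\ge\frac{\epsilon^2\sigma^2}2 .
\]
Let $Q_1$ and $Q_{-1}$ be the two laws of the data. Their Kullback--Leibler divergence is
\[
\frac{n\epsilon}\kappa\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}\kappa=\log\frac1{4\delta}.
\]
The inequality of Bretagnolle and Huber (1979) states that $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $E$. Hence $Q_1(\hat\theta\le0)+Q_{-1}(\hat\theta>0)\ge2\delta$. One of the two probabilities is at least $\delta$, which proves (a).

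\paragraph{Part (b).} Let $k=\lceil4\Lambda^2n/\kappa\rceil\le5\Lambda^2n/\kappa$ and $\alpha=\sqrt{\kappa\lambda}$. Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. The states are $s_0$, $s_1$ and $(j,\pm1)$ for $1\le j\le k$, with features
\[
\phi(s_0)=0,\qquad \phi(s_1)=\alpha\mathbf e_0,\qquad \phi(j,\pm1)=\frac\alpha\gamma(\mathbf e_0\mp\mathbf e_j).
\]
Let $\xi(s_1)=1/\kappa$ and $\xi(s_0)=1-1/\kappa$. The problems are indexed by $\omega=\sum_{j=1}^k\omega_j\mathbf e_j$ with $\omega_j\in\{-1,1\}$. State $s_1$ pays $\alpha R/\sqrt k$ and moves to $(j,\omega_j)$ with $j$ uniform. All other states pay zero and move to $s_0$.

A sample from $s_0$ gives the zero triple. A sample from $s_1$ gives $z=\alpha\mathbf e_0$ and $x=\alpha\omega_j\mathbf e_j$. Since $\alpha^2\le\ell$ and $\alpha^2/\lambda=\kappa$, both assumptions hold. The vector $\theta^*=R\omega/\sqrt k$ has norm $R$ and zero TD error on every sample. Since $C=\lambda\mathbf e_0\mathbf e_0^\top$,
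\[
b-A\theta=\frac\lambda{\sqrt k}\Big(R-\frac{\omega^\top\theta}{\sqrt k}\Big)\mathbf e_0,\qquad
J(\theta)=\frac\lambda{2k}\Big(R-\frac{\omega^\top\theta}{\sqrt k}\Big)^2 .
\]
Draw $\omega$ uniformly, and let $\bar\omega$ be its conditional mean given the data and any internal randomness of the estimator. Each sample from $s_1$ reveals one sign, and the unrevealed signs remain uniform. Hence $\E\|\bar\omega\|^2\le n/\kappa$, and the Cauchy--Schwarz inequality gives
\[
\E[\omega^\top\hat\theta]=\E[\bar\omega^\top\hat\theta]\le\Lambda R\sqrt{n/\kappa}\le R\sqrt k/2 .
\]
By Jensen's inequality, the average of $\E J(\hat\theta)$ over $\omega$ is at least $\lambda R^2/(8k)\ge\kappa\lambda R^2/(40\Lambda^2n)$. This proves (b). \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amortila, P., Huang, A., Krishnamurthy, A., \& Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.

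Bailey, J.~P., Gidel, G., \& Piliouras, G. (2020). Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In \emph{Conference on Learning Theory}.

Baird, L.~C. (1995). Residual algorithms: Reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}.

Bretagnolle, J., \& Huber, C. (1979). Estimation des densit\'es: risque minimax. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47, 119--137.

Dabney, W., \& Thomas, P. (2014). Natural temporal difference learning. In \emph{AAAI Conference on Artificial Intelligence}.

Dalal, G., Sz\"or\'enyi, B., \& Thoppe, G. (2020). A tale of two-timescale reinforcement learning with the tightest finite-time bound. In \emph{AAAI Conference on Artificial Intelligence}.

Dikkala, N., Lewis, G., Mackey, L., \& Syrgkanis, V. (2020). Minimax estimation of conditional moment models. In \emph{Advances in Neural Information Processing Systems}.

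Fuller, W.~A. (1977). Some properties of a modification of the limited information estimator. \emph{Econometrica}, 45, 939--953.

Hsu, D., \& Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17.

Jain, P., Kakade, S.~M., Kidambi, R., Netrapalli, P., \& Sidford, A. (2018). Accelerating stochastic gradient descent for least squares regression. In \emph{Conference on Learning Theory}.

Kaledin, M., Moulines, E., Naumov, A., Tadic, V., \& Wai, H.-T. (2020). Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. In \emph{Conference on Learning Theory}.

Kobeissi, Z., \& Berthier, E. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967.

Kolter, J.~Z. (2011). The fixed points of off-policy TD. In \emph{Advances in Neural Information Processing Systems}.

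Li, G., Wu, W., Chi, Y., Ma, C., Rinaldo, A., \& Wei, Y. (2024). High-probability sample complexities for policy evaluation with linear function approximation. \emph{IEEE Transactions on Information Theory}. arXiv:2305.19001.

Li, T., Lan, G., \& Pananjady, A. (2023). Accelerated and instance-optimal policy evaluation with linear function approximation. \emph{SIAM Journal on Mathematics of Data Science}. arXiv:2112.13109.

Liu, B., Gemp, I., Ghavamzadeh, M., Liu, J., Mahadevan, S., \& Petrik, M. (2018). Proximal gradient temporal difference learning: Stable reinforcement learning with polynomial sample complexity. \emph{Journal of Artificial Intelligence Research}, 63, 461--494. arXiv:2006.03976.

Na, H., \& Lee, D. (2026). R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.

Nemirovski, A., \& Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

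Pan, Y., White, A., \& White, M. (2017). Accelerated gradient temporal difference learning. In \emph{AAAI Conference on Artificial Intelligence}.

Pock, T., \& Chambolle, A. (2011). Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In \emph{International Conference on Computer Vision}.

Raj, A., Joulani, P., Gy\"orgy, A., \& Szepesv\'ari, C. (2022). Faster rates, adaptive algorithms, and finite-time bounds for linear composition optimization and gradient TD learning. In \emph{International Conference on Artificial Intelligence and Statistics}, pp.~7176--7186.

Sutton, R., Szepesv\'ari, C., \& Maei, H. (2008). A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. In \emph{Advances in Neural Information Processing Systems}.

Sutton, R., Maei, H., Precup, D., Bhatnagar, S., Silver, D., Szepesv\'ari, C., \& Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{International Conference on Machine Learning}.

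Tsitsiklis, J.~N., \& Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 674--690.

Varre, A., \& Flammarion, N. (2022). Accelerated SGD for non-strongly-convex least squares. In \emph{Conference on Learning Theory}. arXiv:2203.01744.

Wang, Y., Chen, W., Liu, Y., Ma, Z., \& Liu, T. (2017). Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. In \emph{Advances in Neural Information Processing Systems}.

\endgroup
\end{document}
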